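\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath,url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rema}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\M}{\mc{M}}
\newcommand{\C}{\mc{C}}
\newcommand{\A}{\mc{A}}
\newcommand{\B}{\mc{B}}
\newcommand{\F}{\mc{F}}
\newcommand{\ML}{\textit{ML}}
\newcommand{\ue}{\mathfrak{ue}}
\newcommand{\voc}{\mathrm{voc}}
\newcommand{\dis}[1]{\preccurlyeq^{#1}_d}
\newcommand{\ex}{\preccurlyeq_e}
\newcommand{\res}{{\upharpoonright}}

\begin{document}
\title{On Distinguishing Power and Large Cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Between distinguishing power and expressive power lies a hierarchy, due to Wang and Dechesne, that compares logics by the classes of at most $\theta$ models they can separate. We ask where this hierarchy has steps over basic modal logic and its finitary extensions, for an arbitrary infinite set $P$ of proposition letters. Expressive power is reached exactly at the supremum of $\aleph_0$ and the measurable cardinals $\le|P|$. Our main example shows that the steps need not be at large cardinals. If $\kappa\le|P|$ is strong or strongly compact, then for every uncountable regular $\theta\le\kappa$, such as $\aleph_1$, there is a class of Kripke models that modal formulas separate from its complement on any fewer than $\theta$ models, but not on $\theta$ models. In contrast, the uncountable steps are exactly the measurable cardinals $\le|P|$ if we restrict to countable models, or if we work in the canonical inner models for normal measures. We apply these results to the characterization of modal definability by class bisimulation.
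\end{abstract}

\section{Introduction}

A logic can be measured by the pairs of models that it tells apart, or by the classes of models that it defines. Wang and Dechesne~\cite{WD} joined these two measures by a scale. They write $L'\dis{\theta}L$ if any two classes of at most $\theta$ models that are separated by a formula of $L'$ are also separated by a formula of $L$. For $\theta=1$ this compares distinguishing power, and without a bound on $\theta$ it compares expressive power~\cite[Theorem~1]{WD}. They also showed that negation together with $\theta$-ary conjunction and disjunction in $L$ makes the levels from $1$ to $\theta$ coincide~\cite[Theorem~3]{WD}.

This leaves open which infinite levels differ when $L$ is an ordinary finitary logic, and how large $\theta$ has to be before expressive power is reached. The same question applies to their characterization of modal definability~\cite[Corollary~35]{WD}, which asks for closure under ultrafilter extensions of classes of every size. For a countable language the answer is easy. An undefinable class has a counterexample to each formula, so $\theta=\aleph_0$ suffices. For an uncountable set $P$ of proposition letters this argument only gives $\theta=|P|$.

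Our goal is to find out how far that bound can be improved, and what the hierarchy looks like below it. We call a cardinal at which the hierarchy has a step a \emph{threshold}. Section~\ref{sec:pre} makes this precise. In Section~\ref{sec:main} we prove the following for every finitary logic extending basic modal logic. This covers PDL, the $\mu$-calculus, first-order logic and second-order logic.
\begin{enumerate}
\item The optimal bound is the supremum of $\aleph_0$ and the measurable cardinals $\le|P|$ (Theorem~\ref{thm:end}).
\item If $\kappa\le|P|$ is $(2^\kappa)^+$-tall, for instance $(\kappa+2)$-strong or strongly compact, then every infinite regular $\theta\le\kappa$ is a threshold (Theorem~\ref{thm:regular}). This is the main result. The example that proves it works for all these logics at once, and for uncountable $\theta<\kappa$ its separating formulas have the form $\Box(p\leftrightarrow q)$.
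\item Only measurable cardinals can be uncountable thresholds if the models are smaller than the least measurable cardinal (Theorem~\ref{thm:small}). The same holds on all models under the Ultrapower Axiom, if there is no $\mu$-measurable cardinal (Theorem~\ref{thm:normal}).
\end{enumerate}
So consider the statement that, for some $P$, separating $\aleph_1$ models is harder for modal logic than separating countably many. It follows from a $(\kappa+2)$-strong cardinal. It fails in Mitchell's inner models, even those with a measurable $\kappa$ of Mitchell order $\kappa^{++}$. Section~\ref{sec:app} transfers the results to class bisimulation.

\paragraph{Related work.}
The link between countable tests and measurable cardinals is classical. Our notion of $\theta$-separability is a two-valued form of Arhangel'skii's strict $\theta$-continuity~\cite{Arh}. For products of spaces, the passage from countable tests to continuity was studied by Mazur~\cite{Mazur}, Arhangel'skii~\cite{Arh} and Uspenskij~\cite{Usp}. In abstract model theory the closest result is the finite dependence theorem of Makowsky and Shelah~\cite{MS} for $[\omega]$-compact logics, which also stops at the first measurable cardinal. Item~1 adapts the method of these works, and we claim no novelty for that method. Their counterexamples come from measures, and so one might expect every uncountable threshold to be measurable. Items~2 and~3 show when this expectation is wrong and when it is right. To our knowledge they are new, also for first-order logic. Their set-theoretic ingredients are Rudin--Keisler chains (cf.~\cite{Kan}), tall cardinals~\cite{Ham}, Rowbottom's partition argument~\cite{Row}, and the classification of ultrafilters by Kunen~\cite{Kunen} and Goldberg~\cite{Gol}. Unions of models followed by ultrafilter extensions were first used for modal definability by Venema~\cite{Ven}.

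\section{Preliminaries}\label{sec:pre}

We work in ZFC and fix an infinite set $P$ of proposition letters. A \emph{model} is a pointed Kripke model over $P$, and $\ML$ is basic modal logic. For $Z\subseteq P$, the model $M-Z$ is obtained from $M$ by making the letters in $Z$ false everywhere. Logics are compared on a class $\M$ of models that is closed under the operations $M\mapsto M-Z$. Unless we say otherwise, $\M$ is the class of all models.

\subsection{Finitary Logics}

\begin{defi}
A two-valued logic $L$ is \emph{finitary} if every formula $\varphi$ has a finite set $\voc(\varphi)\subseteq P$ of letters, and the following hold.
\begin{description}
\item[(L1)] Models with isomorphic reducts to $\voc(\varphi)$ agree on $\varphi$.
\item[(L2)] For finite $F\subseteq P$, only countably many formulas have all their letters in $F$.
\item[(L3)] For every $\varphi$ and $\tau:\voc(\varphi)\to P\cup\{\bot\}$ there is a formula $\varphi^\tau$ whose letters are among the values of $\tau$. It holds in $M$ iff $\varphi$ holds after each $p\in\voc(\varphi)$ is given the extension that $\tau(p)$ has in $M$.
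\item[(L4)] $L$ contains $\ML$ and is closed under the Boolean connectives.
\end{description}
\end{defi}

From now on $L$ is a finitary logic. We do not assume that it is compact. By $L'$ we denote an arbitrary two-valued logic on $\M$.

\subsection{Steps of the Hierarchy as Thresholds}

A formula \emph{separates} two classes if it is true throughout one and false throughout the other. As in~\cite{WD}, $L'\dis{\theta}L$ means that $L$ separates any two subclasses of $\M$ of size at most $\theta$ that $L'$ separates. We write $L'\ex L$ if every class definable in $L'$ is definable in $L$.

\begin{defi}
A class $\C\subseteq\M$ is \emph{$\theta$-separable} in $L$ if $L$ separates any $\A\subseteq\C$ and $\B\subseteq\M\setminus\C$ of size at most $\theta$. The \emph{threshold} of a class that is not definable in $L$ is the least $\theta$ for which it is not $\theta$-separable. A cardinal is a \emph{threshold of $L$} if it is the threshold of some class.
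\end{defi}

Every undefinable class has a threshold, since we can collect one counterexample for each formula. Given $\C$, call $\varphi$ \emph{correct} on $\F\subseteq\M$ if $M\vDash\varphi\Leftrightarrow M\in\C$ for all $M\in\F$. For infinite $\theta$, the class $\C$ is $\theta$-separable iff every set of at most $\theta$ models has a correct formula. By (L4), a $1$-separable class has a correct formula on every finite set (cf.~\cite[Corollary~4]{WD}).

\begin{prop}\label{prop:step}
A cardinal $\theta\ge1$ is a threshold of $L$ iff there is a logic $L'$ such that $L'\dis{\nu}L$ holds for all $\nu<\theta$, but $L'\dis{\theta}L$ fails.
\end{prop}
\begin{proof}
By the definitions, $L'\dis{\nu}L$ iff every class definable in $L'$ is $\nu$-separable in $L$. This gives the direction from right to left. Conversely, let $\C$ have threshold $\theta$. Add to $L$ a sentence that defines $\C$, and close under the Boolean connectives. On two classes of size at most $\nu<\theta$, the new sentence can be replaced by a correct formula of $L$. So the resulting logic $L'$ is as required.
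\qed\end{proof}

The logic $L'$ in this proof is not required to be closed under modalities or substitution. The hierarchy of~\cite{WD} does not require this either.

We use standard facts about ultrafilters~\cite{Jech}. An ultrafilter is \emph{$\lambda$-complete} if it is closed under intersections of fewer than $\lambda$ sets. The \emph{completeness} of a nonprincipal ultrafilter is the largest such $\lambda$. If it is uncountable, then it is a measurable cardinal, and it is at most the size of the underlying set. Measurable cardinals are inaccessible. A \emph{normal measure} on $\kappa$ is a nonprincipal $\kappa$-complete ultrafilter on $\kappa$ that is closed under diagonal intersections.

\section{Class Separability}\label{sec:main}

In this section we first find where the hierarchy ends. We then construct the thresholds at regular cardinals, and finally give conditions under which such a construction is impossible. Figure~\ref{fig} summarizes the outcome.

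\begin{figure}
\centering\footnotesize
\begin{tabular}{|l|l||l|}
\hline
\textit{assumption} & $\M$ & \textit{uncountable thresholds of $L$}\\ \hline\hline
no measurable $\le|P|$ & all models & none\\ \hline
none & finite, or countable & the measurables $\le|P|$\\ \hline
UA, no $\mu$-measurable & all models & the measurables $\le|P|$\\ \hline
$\kappa=|P|$ is $(2^\kappa)^+$-tall & all models & all regular ones $\le\kappa$, none above $\kappa$\\ \hline
\end{tabular}
\caption{Uncountable thresholds of a finitary logic. UA is the Ultrapower Axiom. In the last row, singular cardinals below $\kappa$ are left undecided.}\label{fig}
\end{figure}

\subsection{Where the Hierarchy Ends}

A definable class depends on finitely many letters. We show that an $\aleph_0$-separable class depends on finitely many ultrafilters of letters.

\begin{lem}[Support lemma]\label{lem:support}
Let $\C\subseteq\M$ be $\aleph_0$-separable. There are finitely many ultrafilters $U_1,\dots,U_m$ on $P$, and pairwise disjoint sets $P_i\in U_i$, such that:
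\begin{enumerate}
\item If $Y\subseteq P$ belongs to every $U_i$, then every countable $\F\subseteq\M$ has a correct formula with all its letters in $Y$.
\item If $\C$ is $\theta$-separable and $\theta$ is infinite, then every $U_i$ is $\theta^+$-complete.
\item If every $U_i$ is principal, then $\C$ is definable.
\end{enumerate}
\end{lem}
\begin{proof}
Let $I$ consist of the sets $Z\subseteq P$ such that $M\in\C\Leftrightarrow M-Z\in\C$ for all $M\in\M$. Since $(M-Z')-Z=M-(Z\cup Z')$, the family $I$ is closed under subsets and finite unions.

There is no infinite sequence of pairwise disjoint sets $Z_n\notin I$. Otherwise choose $M_n$ such that exactly one of $M_n$ and $M_n-Z_n$ is in $\C$, and take $\varphi$ correct on all these models. Some $Z_n$ is disjoint from $\voc(\varphi)$. Then $M_n$ and $M_n-Z_n$ agree on $\varphi$, a contradiction.

Hence the Boolean algebra $\mc{P}(P)/I$ has no infinite antichain, and so it is finite. Choose disjoint representatives $P_1,\dots,P_m$ of its atoms, and put $U_i=\{Y\subseteq P\mid P_i\setminus Y\in I\}$. These are ultrafilters, and $Y$ belongs to all of them iff $P\setminus Y\in I$.

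For (1), let $Z=P\setminus Y$ and take $\varphi$ correct on $\{M-Z\mid M\in\F\}$. Substitute $\bot$ for the letters of $\varphi$ that lie in $Z$. The result holds in $M\in\F$ iff $M-Z\vDash\varphi$, iff $M-Z\in\C$, iff $M\in\C$.

For (2), it suffices to show that $Z=\bigcup_{\alpha<\theta}Z_\alpha$ is in $I$ when all $Z_\alpha$ are. For finite $e\subseteq\theta$ let $Z_e=\bigcup_{\alpha\in e}Z_\alpha\in I$. Given $M$, take $\varphi$ correct on $M-Z$ and on all $M-Z_e$. Choose $e$ with $\voc(\varphi)\cap Z\subseteq Z_e$. Then $M-Z$ and $M-Z_e$ agree on $\varphi$. So $M-Z\in\C$ iff $M-Z_e\in\C$, iff $M\in\C$.

For (3), some finite $Y$ belongs to every $U_i$. Only countably many formulas have their letters in $Y$. If none of them defined $\C$, a set containing a counterexample to each would contradict (1).
\qed\end{proof}

Suppose that $\C$ has an uncountable threshold $\theta$. Then all $U_i$ are countably complete and some are nonprincipal. Let $\lambda(\C)$ be the least completeness of a nonprincipal $U_i$. By (2), the class $\C$ is not $\lambda(\C)$-separable. Thus
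\begin{equation}\label{eq:bound}
\lambda(\C)\text{ is measurable, and }\ \theta\le\lambda(\C)\le|P|.
\end{equation}

\begin{exm}\label{ex:easy}
For $S\subseteq P$, let $O_S$ be the model with one world and no transitions in which exactly the letters in $S$ hold. Suppose that $\M$ contains these models.

The class of models that satisfy at least one letter has threshold $\aleph_0$. A letter separates any member from any non-member. But for distinct letters $p_n$, no formula separates $\{O_{\{p_n\}}\mid n<\omega\}$ from $\{O_\emptyset\}$.

Next, let $K\subseteq P$ have measurable size $\kappa$, and let $U$ be a nonprincipal $\kappa$-complete ultrafilter on $K$. The class of all $M$ with $\{p\in K\mid M\vDash p\}\in U$ has threshold $\kappa$. On fewer than $\kappa$ models, $U$-almost every letter is correct. But no $\varphi$ separates $\{O_{K\setminus F}\mid F\subseteq K\text{ finite}\}$ from $\{O_\emptyset\}$, as we see by taking $F=K\cap\voc(\varphi)$.
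\end{exm}

\begin{thm}\label{thm:end}
Let $\mathfrak{m}$ be the supremum of $\aleph_0$ and the measurable cardinals $\le|P|$. For a cardinal $\theta$, the following are equivalent:
\begin{enumerate}
\item For every logic $L'$, if $L'\dis{\theta}L$ then $L'\ex L$.
\item $\theta\ge\mathfrak{m}$.
\end{enumerate}
\end{thm}
\begin{proof}
By~\eqref{eq:bound} every threshold is at most $\mathfrak{m}$, so every $\mathfrak{m}$-separable class is definable. If $\theta<\mathfrak{m}$, then Example~\ref{ex:easy} gives a threshold above $\theta$, and Proposition~\ref{prop:step} gives a logic that violates (1).
\qed\end{proof}

\subsection{A Threshold at Every Regular Cardinal}

In Example~\ref{ex:easy} a measurable threshold equals the completeness of an ultrafilter. We now show that the inequality $\theta\le\lambda(\C)$ can be strict. The new resource is that a Kripke model induces an \emph{equivalence relation} on letters: two letters are equivalent if they hold at the same successors of the designated world. Transitivity will let us test an inclusion between equivalence relations on a single pair of letters.

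\begin{defi}
Let $U$ be an ultrafilter on $X$ and $\theta$ an infinite cardinal. A \emph{$\theta$-chain} for $U$ is a sequence $(E_\xi)_{\xi<\theta}$ of equivalence relations on $X$ such that:
\begin{itemize}
\item $E_\eta\subseteq E_\xi$ whenever $\xi<\eta<\theta$;
\item $E_\xi\cap Y^2\not\subseteq E_{\xi+1}$ for all $\xi<\theta$ and all $Y\in U$.
\end{itemize}
\end{defi}

The quotients of $U$ by such a chain increase strictly in the Rudin--Keisler order. Note that $X$ is necessarily infinite.

\begin{thm}\label{thm:chain}
Let $\theta$ be regular and uncountable. Suppose that a $\theta$-complete ultrafilter $U$ on a set $X$ with $|X|\le|P|$ has a $\theta$-chain. Then there is a class $\C$ of models such that:
\begin{enumerate}
\item Every set of fewer than $\theta$ models has a correct formula $\Box(p\leftrightarrow q)$.
\item There are $\theta$ members of $\C$ and one non-member, all of size $|X|$, that are not separated by any formula of any finitary logic.
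\end{enumerate}
In particular, $\C$ has threshold $\theta$ in every finitary logic.
\end{thm}
\begin{proof}
Choose distinct letters $p_x$ for $x\in X$. Every model $M$ induces the equivalence relation
\[E(M)=\{(x,y)\in X^2\mid M\vDash\Box(p_x\leftrightarrow p_y)\}.\]
We put
\[\C=\{M\mid E_\xi\cap Y^2\subseteq E(M)\text{ for some }\xi<\theta\text{ and some }Y\in U\}.\]

For (1), let $\A\subseteq\C$ and let $\B$ be disjoint from $\C$, both of size less than $\theta$. Since $\theta$ is regular and $U$ is $\theta$-complete, there are a single $\xi<\theta$ and a single $Y\in U$ with
\[E_\xi\cap Y^2\subseteq E(M)\quad\text{for all }M\in\A.\]
Choose a representative in each class of the equivalence relation $E_\xi\cap Y^2$ on $Y$. For $x\in Y$, let $b(x)\in Y$ be the representative of its class. For $N\in\B$ define
\[Y_N=\{x\in Y\mid (x,b(x))\in E(N)\}.\]
We claim that $Y_N\notin U$. Indeed, suppose $x,y\in Y_N$ and $(x,y)\in E_\xi$. Then $b(x)=b(y)$, so $(x,y)\in E(N)$ by symmetry and transitivity. Thus $E_\xi\cap Y_N^2\subseteq E(N)$, and $Y_N\in U$ would put $N$ in $\C$.

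By $\theta$-completeness some $x\in Y$ lies outside every $Y_N$. The formula $\Box(p_x\leftrightarrow p_{b(x)})$ is then true throughout $\A$ and false throughout $\B$.

For (2), we realize each equivalence relation $E$ on $X$ by a model $M_E$. Its worlds are the elements of $X$ and a new designated world, which sees all of $X$. There are no other transitions. Choose a representative in each $E$-class, and make $p_x$ true exactly at the representative of the class of $x$. All other letters are false everywhere. Then $E(M_E)=E$.

Let $E_\theta=\bigcap_{\xi<\theta}E_\xi$. For $\xi<\theta$ we have $M_{E_\xi}\in\C$, with $Y=X$. On the other hand $M_{E_\theta}\notin\C$, because $E_\xi\cap Y^2\subseteq E_\theta$ would imply $E_\xi\cap Y^2\subseteq E_{\xi+1}$.

Now let $\varphi$ be a formula of a finitary logic, and put $F=\{x\mid p_x\in\voc(\varphi)\}$. Since $F$ is finite and the chain decreases, $E_\xi\cap F^2=E_\theta\cap F^2$ for some $\xi<\theta$. Consider the reducts of $M_{E_\xi}$ and $M_{E_\theta}$ to $\voc(\varphi)$. In both, the designated world has one successor for each class of this common relation on $F$, labelled by the letters of that class. In both, it has $|X|$ further successors without labels. So the reducts are isomorphic, and $\varphi$ does not separate $\{M_{E_\xi}\mid\xi<\theta\}$ from $\{M_{E_\theta}\}$.
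\qed\end{proof}

It remains to find chains. Following Hamkins~\cite{Ham}, a cardinal $\kappa$ is \emph{$\rho$-tall} if it is the critical point of an elementary embedding $j$ of the universe into a transitive class $N$ such that $j(\kappa)>\rho$ and $N$ is closed under $\kappa$-sequences. Strong cardinals and strongly compact cardinals are $\rho$-tall for every $\rho$. For $\rho=(2^\kappa)^+$ it is enough that $\kappa$ be $(\kappa+2)$-strong, which means that it is the critical point of an embedding with $V_{\kappa+2}\subseteq N$.

\begin{lem}\label{lem:tall}
Let $\kappa$ be $(2^\kappa)^+$-tall and let $\theta<\kappa$ be infinite. Then some $\kappa$-complete ultrafilter on a set of size $\kappa$ has a $\theta$-chain.
\end{lem}
\begin{proof}
Let $j$ and $N$ witness tallness. By recursion we define $a:\theta\to j(\kappa)$ such that
\begin{equation}\label{eq:new}
a(\xi)\ne j(h)(a\res\xi)\quad\text{for every }\xi<\theta\text{ and every }h:{}^{\xi}\kappa\to\kappa.
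\end{equation}
The right-hand side is defined, because $j(\xi)=\xi$ and $a\res\xi\in N$. Since $\kappa$ is inaccessible, there are at most $2^\kappa$ functions $h$. As $j(\kappa)>(2^\kappa)^+$, a suitable value $a(\xi)$ exists.

Let $X={}^{\theta}\kappa$, a set of size $\kappa$. Then $a\in j(X)$, and $U=\{Y\subseteq X\mid a\in j(Y)\}$ is a $\kappa$-complete ultrafilter. Put $(x,y)\in E_\xi$ iff $x\res\xi=y\res\xi$. These relations decrease. If $E_\xi\cap Y^2\subseteq E_{\xi+1}$ for some $Y\in U$, then there is a function $h:{}^{\xi}\kappa\to\kappa$ with $x(\xi)=h(x\res\xi)$ for all $x\in Y$. Applying $j$ gives $a(\xi)=j(h)(a\res\xi)$, against~\eqref{eq:new}.
\qed\end{proof}

\begin{thm}\label{thm:regular}
If $\kappa\le|P|$ is $(2^\kappa)^+$-tall, then every infinite regular $\theta\le\kappa$ is a threshold of every finitary logic.
\end{thm}
\begin{proof}
Example~\ref{ex:easy} covers $\aleph_0$ and $\kappa$, which is measurable. For the cardinals in between, combine Lemma~\ref{lem:tall} and Theorem~\ref{thm:chain}.
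\qed\end{proof}

\subsection{When Only Measurable Cardinals Are Thresholds}

The construction above uses large models and an ultrafilter with many quotients. We show that it cannot be carried out, in this or any other way, with small models or with normal measures alone.

\begin{thm}\label{thm:small}
If all models in $\M$ are smaller than every measurable cardinal, then every uncountable threshold of $L$ on $\M$ is measurable. In particular, on the finite models and on the countable models, the uncountable thresholds are exactly the measurable cardinals $\le|P|$.
\end{thm}
\begin{proof}
Let $\C$ have an uncountable threshold. Take $U_i$ and $P_i$ from Lemma~\ref{lem:support}, and let $\lambda=\lambda(\C)$. All $U_i$ are $\lambda$-complete, and each $M\in\M$ has fewer than $\lambda$ sets of worlds. So there is a set $Y_i(M)\in U_i$, contained in $P_i$, whose letters all have the same extension in $M$. Fix letters $q_i\in P_i$, and let $M^*$ be $M$ with each $q_i$ given this common extension.

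We claim that for some $\psi$ with letters among $q_1,\dots,q_m$ we have
\[M\in\C\Leftrightarrow M^*\vDash\psi\quad\text{for all }M\in\M.\]
Otherwise choose a counterexample $M_\psi$ for each of the countably many $\psi$, and put $Y_i=\bigcap_\psi Y_i(M_\psi)\in U_i$. By Lemma~\ref{lem:support}(1), some $\varphi$ with letters in $\bigcup_iY_i$ is correct on all $M_\psi$. Obtain $\chi$ from $\varphi$ by substituting $q_i$ for every letter in $Y_i$. Then $M_\chi^*\vDash\chi$ iff $M_\chi\vDash\varphi$, iff $M_\chi\in\C$. This contradicts the choice of $M_\chi$.

Given a set $\F$ of fewer than $\lambda$ models, pick $p_i\in\bigcap_{M\in\F}Y_i(M)$. Substituting $p_i$ for $q_i$ in $\psi$ gives a formula that is correct on $\F$. By~\eqref{eq:bound}, the threshold of $\C$ is $\lambda$. The last assertion now follows from Example~\ref{ex:easy}.
\qed\end{proof}

\begin{defi}
Let $\delta$ be an ordinal and $1\le k<\omega$. For each sequence $s\in\delta^{<k}$, let $u_s$ be a normal measure on a cardinal $\kappa_s\le\delta$. The \emph{normal sum} $\Sigma u$ is the ultrafilter on $\delta^k$ that contains $Z$ iff for $u_\emptyset$-almost all $\gamma_1$, for $u_{(\gamma_1)}$-almost all $\gamma_2$, and so on, $(\gamma_1,\dots,\gamma_k)\in Z$. It is \emph{increasing} if it contains the set of strictly increasing sequences.
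\end{defi}

Equivalently, $Z\in\Sigma u$ iff there are sets $A_s\in u_s$ such that $Z$ contains every $y\in\delta^k$ with $y_l\in A_{y\res(l-1)}$ for all $l$. Here $y\res l=(y_1,\dots,y_l)$. We say that such sets \emph{witness} $Z$. If all $u_s$ are $\nu^+$-complete, then so is $\Sigma u$. We consider the following hypothesis.
\begin{quote}
(N)\quad Every nonprincipal countably complete ultrafilter is isomorphic to an increasing normal sum.
\end{quote}
It holds in $L[U]$, where every such ultrafilter is isomorphic to a finite power of the normal measure~\cite{Kunen,Gol}. More generally, recall that the \emph{Ultrapower Axiom} says that any two wellfounded ultrapowers of the universe have a common internal ultrapower, with commuting embeddings. A cardinal is \emph{$\mu$-measurable} if it is the critical point of an embedding whose derived normal measure belongs to the target model.

\begin{lem}\label{lem:ua}
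If the Ultrapower Axiom holds and there is no $\mu$-measurable cardinal, then (N) holds.
\end{lem}
\begin{proof}
This restates a theorem of Goldberg~\cite{Gol}. See Appendix~\ref{app:ua}.
\qed\end{proof}

The assumptions of Lemma~\ref{lem:ua} hold in Mitchell's models for coherent sequences of normal measures~\cite{Mit,Gol}, including those with a cardinal $\kappa$ of Mitchell order $\kappa^{++}$. What we need from normal sums is a version of Rowbottom's theorem.

\begin{lem}\label{lem:ramsey}
Let $\Sigma u$ be an increasing normal sum on $\delta^k$ in which all $u_s$ are $\nu^+$-complete, and let $n\ge1$. There is a finite set $\mc{D}_n$ of $\nu^+$-complete ultrafilters on $(\delta^k)^n$ with the following property. For every choice of sets $Z_D\in D$, for $D\in\mc{D}_n$, there is $Y\in\Sigma u$ such that $Y^n\subseteq\bigcup_{D\in\mc{D}_n}Z_D$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ramsey}.
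\qed\end{proof}

\begin{thm}\label{thm:normal}
Under (N), and hence under the assumptions of Lemma~\ref{lem:ua}, the uncountable thresholds of $L$ are exactly the measurable cardinals $\le|P|$.
\end{thm}
\begin{proof}
Let $\C$ have an uncountable threshold. Take $U_1,\dots,U_m$ from Lemma~\ref{lem:support}, let $\lambda=\lambda(\C)$, and fix an infinite cardinal $\nu<\lambda$. By~\eqref{eq:bound} and Example~\ref{ex:easy}, it suffices to show that $\C$ is $\nu$-separable.

The product $W=U_1\otimes\dots\otimes U_m$ is a nonprincipal $\lambda$-complete ultrafilter on $P^m$ that projects onto each $U_i$. By (N), there are a $\lambda$-complete increasing normal sum $\Sigma u$ on some $\delta^k$ and a map $g:\delta^k\to P^m$ that sends $\Sigma u$ to $W$.

We may assume that all $u_s$ are $\nu^+$-complete. Indeed, $u_\emptyset$ is a projection of $\Sigma u$, so $\kappa_\emptyset\ge\lambda>\nu$. As the sum is increasing, it contains the set of sequences whose entries all exceed $\nu$. Let the sets $A_s$ witness this. If $s_l\in A_{s\res(l-1)}$ for all $l\le|s|$, then $A_s$ consists of ordinals above $\nu$, and so $\kappa_s>\nu$. For all other $s$ we can replace $u_s$ by $u_\emptyset$ without changing the sum.

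Let $G(y)$ be the finite set of letters that occur in the tuple $g(y)$. For $\bar y=(y^1,\dots,y^n)\in(\delta^k)^n$, use (L2) to list the formulas with letters in $G(y^1)\cup\dots\cup G(y^n)$ as $\varphi_e(\bar y)$, $e<\omega$. Take $\mc{D}_n$ from Lemma~\ref{lem:ramsey}. We claim that there are $n$, $e$ and $D\in\mc{D}_n$ such that
\begin{equation}\label{eq:limit}
\{\bar y\mid\varphi_e(\bar y)\text{ is correct on }\{M\}\}\in D\quad\text{for every model }M.
\end{equation}

Suppose not. For each of the countably many triples $(n,e,D)$, choose a counterexample $M_{n,e,D}$. Then the set $Z_{n,e,D}$ of those $\bar y$ for which $\varphi_e(\bar y)$ is wrong on $M_{n,e,D}$ belongs to $D$. By Lemma~\ref{lem:ramsey} and countable completeness, there is a single $Y\in\Sigma u$ such that
\[Y^n\subseteq\bigcup_{D\in\mc{D}_n}Z_{n,e,D}\quad\text{for all }n\text{ and }e.\]
Since $g[Y]\in W$, the set $\bigcup_{y\in Y}G(y)$ belongs to every $U_i$. By Lemma~\ref{lem:support}(1), some formula with its letters in this set is correct on all the models $M_{n,e,D}$. That formula is $\varphi_e(\bar y)$ for some $n$, $e$ and $\bar y\in Y^n$. But $\bar y\in Z_{n,e,D}$ for some $D\in\mc{D}_n$, so the formula is wrong on $M_{n,e,D}$. This contradiction proves the claim.

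Since $D$ is $\nu^+$-complete, \eqref{eq:limit} gives a correct formula on any set of at most $\nu$ models.
\qed\end{proof}

\paragraph{Discussion.}
The example behind Theorem~\ref{thm:regular} uses $\kappa$ letters and models of size $\kappa$. By Theorems~\ref{thm:end} and~\ref{thm:small}, any class with threshold $\aleph_1$ needs both the number of letters and the size of some models to reach the least measurable cardinal. Magidor~\cite{Mag} showed that this cardinal can be strongly compact, and in that case both sizes in our example are optimal. Theorem~\ref{thm:normal} shows that the assumption of tallness cannot be replaced by measurability, or by $o(\kappa)=\kappa^{++}$, provided these weaker assumptions are consistent.

The class in Theorem~\ref{thm:chain} is closed under modal equivalence. Adding it to $\ML$ as in Proposition~\ref{prop:step}, with $\theta=\aleph_1$, therefore gives a bisimulation-invariant logic. This logic separates exactly the same countable classes as $\ML$, yet it separates a class of $\aleph_1$ models from a single model where even second-order logic cannot.

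\section{Application: Class Bisimulation and Modal Definability}\label{sec:app}

In this section $L=\ML$. For a set $\A$ of models, form their disjoint union and take its ultrafilter extension. The set $\ue(\A)$ consists of this structure, pointed at each ultrafilter that contains the set of designated worlds of $\A$. We use two results of Wang and Dechesne~\cite[Lemma~32 and Theorem~31]{WD}, for sets $\A$ and $\B$ of models:
\begin{enumerate}
\item[(a)] A modal formula holds throughout $\A$ iff it holds throughout $\ue(\A)$.
\item[(b)] No modal formula separates $\A$ and $\B$ iff some member of $\ue(\A)$ is bisimilar to some member of $\ue(\B)$.
\end{enumerate}
They conclude that a class is definable iff it and its complement are closed under bisimulation and $\ue$. We can now say how much of this closure is needed.

\begin{defi}
Let $\theta$ be infinite. A class is \emph{$\theta$-closed} if both it and its complement are closed under bisimulation, and each of them includes $\ue(\A)$ whenever it includes a set $\A$ of at most $\theta$ models.
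\end{defi}

\begin{prop}\label{prop:closed}
A class is $\theta$-closed iff it is $\theta$-separable in $\ML$.
\end{prop}
\begin{proof}
Let $\C$ be $\theta$-closed. Suppose that $\A\subseteq\C$ and $\B\subseteq\M\setminus\C$ have size at most $\theta$ and cannot be separated. By (b), a member of $\ue(\A)\subseteq\C$ is bisimilar to a member of $\ue(\B)\subseteq\M\setminus\C$, which is impossible.

Conversely, let $\C$ be $\theta$-separable. It is closed under modal equivalence, and so under bisimulation. Let $\A\subseteq\C$ have size at most $\theta$. If some $N\in\ue(\A)$ were outside $\C$, a formula would be true throughout $\A$ and false in $N$, against (a). The complement is treated in the same way.
\qed\end{proof}

Theorems~\ref{thm:end}, \ref{thm:regular} and~\ref{thm:normal} now give the following.

\begin{cor}\label{cor:def}
Let $\theta$ be infinite.
\begin{enumerate}
\item Every $\theta$-closed class is definable in $\ML$ iff there is no measurable $\kappa$ with $\theta<\kappa\le|P|$.
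\item If $\kappa\le|P|$ is $(2^\kappa)^+$-tall and $\theta\le\kappa$ is regular and uncountable, then some class is $\nu$-closed for all infinite $\nu<\theta$, but not $\theta$-closed.
\item Under (N), an $\aleph_0$-closed class is $\theta$-closed for every $\theta$ below the least measurable cardinal.
\end{enumerate}
\end{cor}

\begin{rema}
The same three statements hold for first-order definability of classes of models, if $\theta$-closed is taken to mean that the class and its complement are closed under elementary equivalence and under ultraproducts with at most $\theta$ factors. Only Proposition~\ref{prop:closed} has to be checked. Separability implies closure by \L o\'s's theorem. Conversely, if $\A$ and $\B$ cannot be separated, then the closures of their sets of theories meet in the Stone space. A common point is the theory of an ultraproduct indexed by $\A$, and also of one indexed by $\B$.
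\end{rema}

\section{Conclusion and Future Work}

We determined the least size of classes at which class-distinguishing power becomes expressive power for a finitary logic. The same bound is optimal in the characterization of modal definability by class bisimulation. Below it, the shape of the hierarchy depends on the universe of sets. Under (N) its uncountable steps are the measurable cardinals $\le|P|$. Below a $(2^\kappa)^+$-tall cardinal $\kappa\le|P|$ it has a step at every infinite regular cardinal.

We have not settled two questions. The first is whether a singular cardinal can be a threshold of $\ML$. Our chains only give regular ones. The second is the exact consistency strength of a threshold at $\aleph_1$. It requires a measurable cardinal and follows from a $(\kappa+2)$-strong one. Theorem~\ref{thm:normal} excludes such a threshold in the canonical models for normal measures, but it does not exclude one in their forcing extensions.

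\newpage
\appendix
\noindent{\bf\Large Appendix}

\section{Proof of Lemma~\ref{lem:ua}}\label{app:ua}
\begin{proof}
Goldberg~\cite{Gol} proves the following from the stated assumptions. The ultrapower embedding of any countably complete ultrafilter $W$ is a finite iteration of ultrapowers by normal measures, where each measure belongs to the model to which it is applied. We recall the standard argument that turns such an iteration into an increasing normal sum.

First, the critical points can be made to increase. By induction on the length, it suffices to treat an iteration $V=N_0\to\dots\to N_k$ with embeddings $j_{l,l'}$ and critical points $\kappa_0<\dots<\kappa_{k-1}$, followed by one more normal measure $v\in N_k$ on a cardinal $\rho$. If $\rho>\kappa_{k-1}$, there is nothing to do. Otherwise let $l$ be least with $\rho\le\kappa_l$. The model $N_k$ is an inner model of $N_l$ and is closed under $\kappa_l$-sequences from $N_l$. So $v$ is a normal measure in $N_l$, and its ultrapower embedding $i$ over $N_l$ restricts to its ultrapower embedding over $N_k$. By elementarity,
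\[i\circ j_{l,k}=i(j_{l,k})\circ i.\]
Thus we obtain the same embedding by performing the first $l$ steps, then applying $v$, and then performing the image under $i$ of the remaining steps. The critical points of these last steps are $i(\kappa_l)<\dots<i(\kappa_{k-1})$, and they are at least $i(\rho)>\rho$. So the new iteration has increasing critical points.

Now let $W$ be nonprincipal, with embedding $j_{0,k}$ given by normal measures $v_l\in N_l$ on cardinals $\kappa_0<\dots<\kappa_{k-1}$. No critical point is moved by a later step. Hence every element of $N_l$ has the form $j_{0,l}(f)(\kappa_0,\dots,\kappa_{l-1})$. Fix $\delta\ge\kappa_{k-1}$ and write $v_l=j_{0,l}(f_l)(\kappa_0,\dots,\kappa_{l-1})$. We may assume that $f_l$ is defined on $\delta^l$ and that its values are normal measures on cardinals $\le\delta$. Put $u_s=f_{|s|}(s)$. Applying \L o\'s's theorem $k$ times gives
\[\Sigma u=\{Z\subseteq\delta^k\mid(\kappa_0,\dots,\kappa_{k-1})\in j_{0,k}(Z)\}.\]
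This sum is increasing, and its ultrapower embedding is $j_{0,k}$. Countably complete ultrafilters with the same ultrapower embedding are isomorphic, so $\Sigma u$ is isomorphic to $W$.
\qed\end{proof}

\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}
\begin{proof}
A \emph{pattern} $\pi$ consists of a number $r\le nk$ and strictly increasing maps $\pi_1,\dots,\pi_n:\{1,\dots,k\}\to\{1,\dots,r\}$ whose ranges together cover $\{1,\dots,r\}$. There are finitely many patterns. For $t\in\delta^r$, put
\[t^\pi=(t\circ\pi_1,\dots,t\circ\pi_n)\in(\delta^k)^n.\]
Every $n$-tuple of strictly increasing sequences is $t^\pi$ for some pattern $\pi$ and some strictly increasing $t$: let $t$ list all its entries in order.

Fix a pattern $\pi$. For each $l\le r$, choose $i(l)$ and $c(l)$ with $\pi_{i(l)}(c(l))=l$. For $t\in\delta^{l-1}$, let
\[\sigma(t)=\bigl(t_{\pi_{i(l)}(1)},\dots,t_{\pi_{i(l)}(c(l)-1)}\bigr)\in\delta^{<k}.\]
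This is defined because $\pi_{i(l)}$ is increasing. Form the normal sum on $\delta^r$ of the measures $u_{\sigma(t)}$, for $t\in\delta^{<r}$, and let $D_\pi$ be its image under $t\mapsto t^\pi$. It is a $\nu^+$-complete ultrafilter. We let $\mc{D}_n$ consist of the $D_\pi$.

Suppose $Z\in D_\pi$. There are sets $A_t\in u_{\sigma(t)}$, for $t\in\delta^{<r}$, that witness $\{t\in\delta^r\mid t^\pi\in Z\}$. For $s\in\delta^{<k}$ define
\[B_s=\{\gamma<\kappa_s\mid\gamma\in A_t\text{ for all }t\in\gamma^{<r}\text{ with }\sigma(t)=s\}.\]
This is a diagonal intersection, indexed by finite sequences, of members of $u_s$. By normality and $\kappa_s$-completeness, $B_s\in u_s$. Let $Y_\pi$ be the set of strictly increasing $y\in\delta^k$ with $y_c\in B_{y\res(c-1)}$ for all $c\le k$. Since $\Sigma u$ is increasing, $Y_\pi\in\Sigma u$.

Let $t\in\delta^r$ be strictly increasing with $t^\pi\in Y_\pi^n$. We show that $t^\pi\in Z$. Fix $l\le r$, and put $y=t\circ\pi_{i(l)}\in Y_\pi$ and $c=c(l)$. Then
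\[t_l=y_c\in B_{y\res(c-1)}\quad\text{and}\quad\sigma(t\res(l-1))=y\res(c-1).\]
All entries of $t\res(l-1)$ are below $t_l$, so the definition of $B_{y\res(c-1)}$ gives $t_l\in A_{t\res(l-1)}$. As this holds for every $l$, we have $t^\pi\in Z$.

Finally, given the sets $Z_D$, construct $Y_\pi$ from $Z_{D_\pi}$ for each pattern, and put $Y=\bigcap_\pi Y_\pi\in\Sigma u$. Every member of $Y^n$ is $t^\pi$ for some $\pi$ and some strictly increasing $t$, and therefore lies in $Z_{D_\pi}$.
\qed\end{proof}

\end{document}
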